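\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Inter-Cell Interference Is Asymptotically Free for Convex Over-the-Air Federated Learning with Many Devices and Symmetric Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $M$ cells train different models on one radio channel, they interfere in both the model broadcast and the gradient aggregation. Power control leaves an error floor in the known convergence bound, and time division multiplies the training time by $M$. We prove that both losses can be avoided when the cells have many devices. The network has single-antenna nodes, fixed power, an error-free control channel for scalars, and independent block fading. The cross gains may have any strength but must be symmetric about zero, as in Rayleigh fading. Fix $\eta>0$, and let each cell have at least $M^8\,\mathrm{polylog}(M)$ devices with arbitrary $L$-smooth convex losses. Then every cell reaches expected accuracy $\varepsilon$ from initial distance $R$ in $(1+\eta)\sqrt{LR^2/\varepsilon}+\widetilde O(M^7)$ expected rounds, outside an event whose probability decays exponentially in the model dimension. Up to the factor $1+\eta$, the leading term is that of the optimal gradient method in an isolated noiseless cell. For quadratic losses, $\widetilde O(M^5)$ devices suffice and the additive term is $\widetilde O(M)$. For smooth nonconvex losses with Lipschitz Hessians, every cell attains the leading term of the noiseless gradient descent bound.
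\end{abstract}

\section{Introduction}

Federated learning (FL) over a wireless network alternates between two transmissions. A base station (BS) broadcasts a model, and its devices return their gradients. Over-the-air computation (AirComp) lets all devices answer at once, because the channel adds their signals \cite{yang,zhu}. The broadcast is also imperfect, and its effect on convergence is studied in \cite{amiri,wei}.

When neighboring cells reuse a channel, interference becomes the main impairment. The authors in \cite{cao} characterize the aggregation errors that power control can achieve. Interference alignment gives each of two multi-antenna cells half of the signal space \cite{lan}, and has been extended to several clusters \cite{multi}. Wang, Zhou, Shi, and Zhuang \cite{wang} consider a different learning task in each cell, with interference in both directions. Their convergence bound contains an error-induced gap, which they balance among the cells by optimizing the two directions separately.

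Related questions arise in optimization with compressed messages. In \cite{mcm}, the server keeps an exact model and sends independently compressed copies to the workers, which helps for quadratic losses. The gain from many workers is developed under function similarity in \cite{marinap}; see also \cite{begunov}, and \cite{tyurin} for a lower bound in the smooth nonconvex case. For stochastic convex problems, compression can be confined to lower-order terms, because sampling noise dominates \cite{mcm,iosub}. Exact gradients and acceleration leave no such slack. The round bound of the accelerated method in \cite{twod} grows by a factor of $M$ when both directions are compressed by a factor of $M$.

\subsection{Motivations}

The question behind \cite{wang} is how much a learning task must lose by sharing the spectrum with other tasks. Suppose that cross links are as strong as direct links. Under full frequency reuse, the downlink signal-to-interference ratio is then about $1/M$. Power control cannot raise it in all cells, and the downlink gap in \cite{wang} does not shrink as devices are added. Time division removes the interference but gives each cell only one round in $M$.

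Both approaches aim to deliver an accurate model to every device in every iteration. Learning requires less: the BS only needs an accurate average of the gradients. We show that a joint design of the downlink, the uplink, and the optimizer removes the trade-off among the cells from the leading term of the training time.

\subsection{Challenges and Contributions}

There are three difficulties. First, a gradient evaluated at a perturbed model is biased, and accelerated methods accumulate systematic errors \cite{devolder}. Second, all devices in a cell hear mixtures of the same $M-1$ vectors, so their errors are dependent however many devices there are. Third, the interference is produced by the other learning processes, which couples all the cells. Our results hold for independent block fading with symmetric cross gains and an error-free control channel for scalars. They exclude an event whose probability decays exponentially in the model dimension.
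\begin{itemize}
\item For smooth convex losses and at least $M^8\,\mathrm{polylog}(M)$ devices per cell, all cells simultaneously attain the asymptotic rate of the optimal gradient method, with a constant arbitrarily close to the noiseless one (Theorem~\ref{thm:main} and Corollary~\ref{cor:free}). The power and the number of devices do not grow with the accuracy. The local losses need not be similar.
\item For convex quadratic losses and at least $M^5\,\mathrm{polylog}(M)$ devices, the additive cost of sharing the channel is $\widetilde O(M)$ rounds (Corollary~\ref{cor:quad}).
\item For smooth nonconvex losses with Lipschitz Hessians and at least $M^6\,\mathrm{polylog}(M)$ devices, every cell attains the noiseless term of the bound in \cite{wang}, up to a factor arbitrarily close to one. The error-induced gap is replaced by a lower-order term (Theorem~\ref{thm:nc}).
\end{itemize}

The mechanism is as follows. Each BS broadcasts only the part of its iterate that the devices cannot predict. Scrambling makes the resulting model error exactly Gaussian, so a device computes an unbiased gradient of a smoothed loss. Fading cancels the dependence between devices to first order. A modified accelerated method keeps the unpredictable part at order $N^{-3/2}$ for most of an $N$-step run. Smoothing at this radius costs about $N^{-3}$ in the loss, which is below the optimization error $N^{-2}$.

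Several ingredients are known. Accelerated randomized smoothing with a decreasing radius is from \cite{duchi}, and communication errors are interpreted as smoothing in \cite{mcm,hegazy}. We modify the optimized gradient method of \cite{kim}, using a potential as in \cite{park} and an optimistic correction in the spirit of \cite{rakhlin}. Reference gradients are from \cite{svrg}, and decoding sums of lattice points is from \cite{nazer}.

\subsection{Organization and Notations}

Section~\ref{sec:model} gives the model, Section~\ref{sec:results} the convergence results, and Section~\ref{sec:scheme} the protocol. Section~\ref{sec:conc} concludes, and the appendices contain the proofs.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, $\Re$ the real part, and $(\cdot)^{\sf H}$ the conjugate transpose. We fix $\eta\in(0,1]$. The constants $C,C_0,C_1$ depend only on $\eta$, and $C$ may change between occurrences. In $\widetilde O(\cdot)$ and $\mathrm{polylog}(\cdot)$, the parameter $\eta$ and the channel parameters $\beta,\sigma^2$ below are fixed. The notation $\widetilde O$ hides powers of logarithms of the other parameters. For $f:\mathbb R^D\to\mathbb R$, we write $f^\rho(x)=\E f(x+\xi)$, where $\xi\sim\mathcal N(0,\rho^2I/D)$.

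\section{System Model}\label{sec:model}

\subsection{Learning Model}

There are $M\ge2$ cells. Cell $m$ has one BS and a set $\mathcal K_m$ of $K$ devices, all with a single antenna. Device $k\in\mathcal K_m$ holds a loss $F_{m,k}:\mathbb R^D\to\mathbb R$, and the cell minimizes
\[
F_m(w)=\frac1K\sum_{k\in\mathcal K_m}F_{m,k}(w).
\]
The initial model $w_m^0$ is known throughout the cell. A device evaluates at most one gradient per round.

\subsection{Communication Model}

As in \cite{wang}, a round consists of a downlink block followed by an uplink block. Each block has $D$ complex channel uses, during which the gains are constant. Device $k\in\mathcal K_m$ and BS $m$ receive, respectively,
\begin{align*}
Y_k&=h_k^{\rm dl}X_m+\sum_{l\ne m}h_{l,k}^{\rm dl}X_l+Z_k,\\
Y_m&=\sum_{k\in\mathcal K_m}h_k^{\rm ul}X_k+\sum_{j\notin\mathcal K_m}h_{j,m}^{\rm ul}X_j+Z_m.
\end{align*}
The noise vectors are independent $\mathcal{CN}(0,\sigma^2I)$. Every input satisfies $\E\|X\|^2\le D$.

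\begin{assumption}\label{as:ch}
All gains are independent, across links and across blocks, and their laws do not change between rounds. Each direct gain satisfies $\Pr(|h|\ge1)\ge1/2$. Each cross gain $h$ has the same law as $-h$ and satisfies $\E|h|^2\le\beta$.
\end{assumption}

The condition on the direct gains is a normalization, and $\beta$ and $\sigma^2$ are arbitrary. For example, the cross links may have Rayleigh fading and the direct links Rayleigh or Rician fading, with unequal path losses. We set
\[
\Gamma=1+\sigma^2+(M-1)\beta .
\]

Each device knows its direct gains, the moduli of its downlink cross gains, and their laws. The BSs do not use the values of the gains. The nodes of a cell share a source of randomness. As in \cite{wang}, scalars such as normalizing factors travel over an error-free control channel. We use it only for vector norms, repetition counts, acknowledgments, and access requests.

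A round is either \emph{shared} by all cells or \emph{exclusive} to one, in which case the others are silent and wait. Both kinds count toward the training time of every cell.

\section{Convergence Analysis}\label{sec:results}

\subsection{Convex Losses}

The bounds $L,G,R>0$ in the following assumptions are known to the protocol.

\begin{assumption}\label{as:smooth}
Every $\nabla F_{m,k}$ is $L$-Lipschitz, and $\|\nabla F_{m,k}(w_m^0)\|\le G$.
\end{assumption}

\begin{assumption}\label{as:cvx}
Every $F_{m,k}$ is convex, and $F_m$ has a minimizer $w_m^\star$ with $\|w_m^0-w_m^\star\|\le R$.
\end{assumption}

Let $T_m$ be the round in which cell $m$ finishes, and let $w_m$ be its output.

\begin{definition}
A protocol \emph{runs within $T$ rounds on an event $\Omega$} if
\[
\Pr(\Omega^c)\le(M+K)Te^{-D/8}
\qquad\text{and}\qquad
\E[1_\Omega T_m]\le T\quad\text{for every }m .
\]
\end{definition}

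Let $\tau$ be the least positive integer such that
\begin{equation}\label{eq:tau}
\tau\ge C_0M(1+\sigma^2)\ln^3(2K\tau).
\end{equation}
Thus $\tau=\widetilde O(M)$. For a number $N$ of iterations, put
\begin{equation}\label{eq:T}
T(N)=(1+2\eta)N+C\tau\ln\Bigl(2\tau+\frac{GN}{LR}\Bigr).
\end{equation}

\begin{theorem}\label{thm:main}
For suitable constants $C_0,C_1,C$, the following holds under Assumptions~\ref{as:ch}--\ref{as:cvx}. For all $K,D,N\ge1$ and every $\theta\ge16\Gamma$, the protocol of Section~\ref{sec:scheme} runs within $T(N)$ rounds on an event $\Omega$, and every cell satisfies
\begin{equation}\label{eq:main}
\E\bigl[1_\Omega\bigl(F_m(w_m)-F_m(w_m^\star)\bigr)\bigr]\le(1+\eta)^2\Lambda\,\frac{LR^2}{N^2},
\end{equation}
where
\begin{equation}\label{eq:Lambda}
\Lambda=\max\Biggl\{1+\eta,\ C_1\Biggl(\frac{\theta\tau^3\ln(eN)}{N}+\sqrt{\frac{\beta\Gamma\tau^3}{\theta}}+\sqrt{\frac{\Gamma\theta\tau^3}{K}}+\frac{\Gamma\tau^2}{K}\Biggr)\Biggr\}.
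\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The parameter $\theta$ sets the amount of smoothing. The first term in the parentheses of \eqref{eq:Lambda} is the smoothing bias. The second comes from the dependence between the downlink errors of different devices. The last two come from averaging over finitely many devices through an interfered uplink. All four can be made small together.

\begin{corollary}\label{cor:free}
Under Assumptions~\ref{as:ch}--\ref{as:cvx}, suppose that
\[
K\ge C(1+\beta)\Gamma^2\tau^6,\qquad N\ge C(1+\beta)\Gamma\tau^6\ln(eN).
\]
Then Theorem~\ref{thm:main} holds with $\Lambda=1+\eta$ for a suitable $\theta$. Consequently, for such $K$ and every $\varepsilon>0$, the left side of \eqref{eq:main} can be made at most $\varepsilon$ in every cell within
\[
(1+\eta)^4\sqrt{LR^2/\varepsilon}+\widetilde O(M^7)
\]
rounds. The condition on $K$ holds for all $K\ge M^8\,\mathrm{polylog}(M)$.
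\end{corollary}
\begin{proof}
Take $\theta$ to be a large constant times $(1+\beta)\Gamma\tau^3$. Each of the four terms in \eqref{eq:Lambda} is then at most $1/(4C_1)$. Choose the least admissible $N\ge(1+\eta)^{3/2}\sqrt{LR^2/\varepsilon}$.
\end{proof}

\begin{corollary}\label{cor:quad}
Under Assumptions~\ref{as:ch}--\ref{as:cvx}, suppose that all losses are quadratic and $K\ge C\Gamma^2\tau^3$. Then the conclusions of Theorem~\ref{thm:main} hold for every $N$ with $\theta=16\Gamma$ and $\Lambda=1+\eta$. Hence accuracy $\varepsilon$ takes $(1+\eta)^4\sqrt{LR^2/\varepsilon}+\widetilde O(M)$ rounds.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

\begin{remark}
With exact gradients and no channel, the optimized gradient method has worst-case error $(1+o(1))LR^2/N^2$ after $N$ steps \cite{kim}. No deterministic first-order method does better in high dimension \cite{drori}. This is the benchmark against which we call interference asymptotically free. Corollary~\ref{cor:free} reaches it in all cells at once. Running the same method by time division takes $M$ times as long.
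\end{remark}

\begin{remark}
Fewer devices already give a polynomial gain. For $K=M^2$, $N\ge M^3$, and $\theta=16\Gamma$, equation \eqref{eq:Lambda} gives $\Lambda=\widetilde O(M^{3/2})$. The slowdown is then $\widetilde O(M^{3/4})$ instead of $M$.
\end{remark}

\subsection{Nonconvex Losses}

\begin{theorem}\label{thm:nc}
Let Assumptions~\ref{as:ch} and~\ref{as:smooth} hold. Suppose that $F_m(w_m^0)-\inf F_m\le\Delta$ for a known $\Delta>0$, and that $\nabla^2F_m$ is $L_2$-Lipschitz in operator norm. Put $R=\sqrt{\Delta/L}$ in \eqref{eq:T}. If $K\ge C(1+\beta)\Gamma^2\tau^4$ and $N\ge C(1+\beta)\Gamma\tau^4$, there is a protocol that runs within $T(N)$ rounds on an event $\Omega$ and whose iterates satisfy, in every cell,
\[
\Biggl(\E\Biggl[\frac{1_\Omega}{N}\sum_{t=1}^N\|\nabla F_m(x_{m,t})\|^2\Biggr]\Biggr)^{1/2}
\le\sqrt{\frac{2(1+\eta)L\Delta}{N}}+\frac{C(1+\beta)\Gamma\tau^4L_2\Delta}{LN}.
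\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

The quantity $2L\Delta/N$ is what remains of \cite[Theorem~1]{wang} when the links are perfect and the learning rate tends to $1/L$.

\section{Cooperative Multi-Cell Training Framework}\label{sec:scheme}

We describe one cell and omit its index. It works with scaled losses $f_k$ whose gradients are $\ell$-Lipschitz, and $f$ denotes their average. Cells keep their own iteration counters. Requests for exclusive rounds are served one after another, and a round is shared whenever no request is pending.

Two steps below can suffer a rare \emph{fault}. We analyze the \emph{ideal run}, in which a genie repairs each fault. It agrees with the real run on the event $\Omega$ that no fault occurs.

\subsection{Cooperative Downlink Transmission}\label{sec:dl}

The BS wants a gradient at $x$, and its devices know a prediction $\tilde x$. Given a radius $r>0$, set
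\[
\delta=x-\tilde x,\qquad n=\max\{1,\lceil\|\delta\|^2/r^2\rceil\},\qquad a=\sqrt{\frac{D}{2n}}\,\frac{\delta}{r},\qquad\rho=\sqrt\theta\,r .
\]
Then $\|a\|^2\le D/2$. In each of the next $n$ shared rounds, the BS draws a Haar unitary matrix $Q$, known to its devices. It independently draws a number $\chi$ distributed as the norm of a $\mathcal{CN}(0,I_D)$ vector, and transmits
\begin{equation}\label{eq:tx}
X=Q\Bigl(a+\mathrm i\sqrt{\chi^2-\|a\|^2}\,(1,0,\dots,0)^{\sf T}\Bigr).
\end{equation}
If $\chi^2<D/2$, it uses $a=0$ instead. This is a fault, which the genie repairs by adding the missing $a$ to the descrambled observations in this cell. A BS that has finished keeps sending \eqref{eq:tx} with $a=0$ in shared rounds, and its devices are silent.

A block is \emph{good} for device $k$ if $|h_k^{\rm dl}|\ge1$ and $\sum_l|h_{l,k}^{\rm dl}|^2\le2(M-1)\beta$. Let $n_k$ be its number of good blocks. The device is \emph{active} if $n_k\ge n/8$ and $|h_k^{\rm ul}|\ge1$ in the last of the $n$ rounds. An active device forms
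\[
\tilde x+\frac{r\sqrt{2n/D}}{n_k}\sum_{\text{good blocks}}\Re\bigl(Q^{\sf H}Y_k/h_k^{\rm dl}\bigr).
\]
Appendix~\ref{app:lemmas} shows that, given the gains, this is $x$ plus isotropic Gaussian noise of known variance at most $16\Gamma r^2/D$ per coordinate. The device adds private Gaussian noise to bring that variance to exactly $\rho^2/D$. Call the result $x+\xi_k$.

\subsection{Cooperative Uplink Transmission}\label{sec:ul}

Device $k$ holds a reference gradient $b_k$, and the BS knows the average $\bar b$ exactly. Let $\pi_k$ be the probability that device $k$ is active, given $n$. Set $\omega_k=1/\pi_k$ if it is active and $\omega_k=0$ otherwise, and define
\[
u_k=\omega_k\bigl(\nabla f_k(x+\xi_k)-b_k\bigr),\qquad U^2=\frac1K\sum_k\|u_k\|^2 .
\]
In the last of the $n$ rounds, each active device sends $X_k=\sqrt{D/K}\,u_k/(Uh_k^{\rm ul})$, or zero if $U=0$. The devices are otherwise silent. The whole cell thus emits energy at most $D$. The BS computes
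\[
\hat g=\bar b+\frac{U}{\sqrt{DK}}\,\Re(Y_m).
\]

\begin{lemma}\label{lem:oracle}
In the ideal run, conditionally on the history of the whole network before these $n$ rounds, $\E\hat g=\nabla f^\rho(x)$ and
\[
\E\|\hat g-\nabla f^\rho(x)\|^2\le C\ell^2\rho^2\Bigl(\frac{\beta\Gamma}{\theta^2}+\frac\Gamma K\Bigr)+\frac{C\Gamma}{K}\cdot\frac1K\sum_k\|\nabla f_k^\rho(x)-b_k\|^2 .
\]
Each of the $n$ rounds causes a fault in this cell with probability at most $e^{-D/8}$.
\end{lemma}

The states of the other cells do not appear in this bound, so the cells can be analyzed separately.

\subsection{Exact Transfers}

Predictions and reference gradients are refreshed digitally, so that their errors do not accumulate.

\begin{lemma}\label{lem:exact}
Let the senders be either the BS or its $K$ devices, and let the receivers be the other side. Suppose that sender $k$ holds $a_k\in\mathbb R^D$, and let $\mu>0$. There is a procedure in exclusive rounds after which, in the ideal run, sender $k$ knows $\tilde a_k$ with $\|\tilde a_k-a_k\|\le\mu$ and every receiver knows $\sum_k\tilde a_k$. Its expected duration is at most
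\[
C(1+\sigma^2)\ln^2(2K)\Bigl[1+\ln\Bigl(1+\max_k\|a_k\|^2/\mu^2\Bigr)\Bigr].
\]
It makes at most $K$ decoding decisions per round. Each is a fault with conditional probability at most $e^{-D/8}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Global Model Update}

For Theorem~\ref{thm:main}, take $f_k=F_{m,k}/(\Lambda L)$, so that $\ell=1/\Lambda\le1/(1+\eta)$. Define
\begin{equation}\label{eq:par}
\alpha_t=\frac{t}{1+\eta},\quad A_t=\sum_{i=1}^t\alpha_i,\quad r=\frac{48\tau^{3/2}R}{\eta\sqrt N},\quad\rho=\sqrt\theta\,r,\quad r_t=\frac rt,\quad\rho_t=\frac\rho t .
\end{equation}
Start from $x_1=p_1=q_1=w^0$ and $v_1=0$. In iteration $t$, the BS obtains $\hat g_t$ at $x_t$ by Sections~\ref{sec:dl} and~\ref{sec:ul}, with radii $r_t$ and $\rho_t$. It then sets
\begin{equation}\label{eq:alg}
\begin{aligned}
v_{t+1}&=\frac{\tau}{\tau+1}(v_t-\alpha_t\hat g_t),&
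q_{t+1}&=q_t+v_{t+1}/\tau,\\
p_{t+1}&=q_{t+1}+(1+\eta)v_{t+1},&\qquad
A_{t+1}x_{t+1}&=A_t(x_t-\hat g_t)+\alpha_{t+1}p_{t+1}.
\end{aligned}
\end{equation}
The output is $w=x_N-\hat g_N$. Here $q_t$ and $v_t$ are the slow and fast parts of the accumulated gradient steps. The extra weight $\eta$ on $v_t$ damps the fast part, which makes the trajectory predictable.

\emph{Checkpoints} take place before certain iterations $s\le N$. The first is $s=1$, and the successor of $s$ is $s^+=s+\min\{s,\tau\}$. At checkpoint $s$, Lemma~\ref{lem:exact} gives the devices $\tilde x_s$ and $\tilde q_s$, and then gives the BS the average of new reference gradients, with
\begin{equation}\label{eq:prec}
\|\tilde x_s-x_s\|\le\frac{\eta r_s}{8},\qquad\|\tilde q_s-q_s\|\le\frac{\eta r}{8\tau},\qquad\|b_k-\nabla f_k(\tilde x_s)\|\le\ell\rho_s .
\end{equation}
One further exclusive round is allotted to evaluating $\nabla f_k(\tilde x_s)$. In iterations $s\le t<s^+$, the prediction is
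\[
\tilde x_{t|s}=\frac{A_s\tilde x_s+(A_t-A_s)\tilde q_s}{A_t}.
\]
Only increments are transferred. At checkpoint $s^+$ these are $x_{s^+}-\tilde x_{s^+|s}$, $q_{s^+}-\tilde q_s$, and $\nabla f_k(\tilde x_{s^+})-b_k$ with the old $b_k$. At the first checkpoint, $\tilde x_1=\tilde q_1=w^0$ and the old $b_k$ is zero.

\subsection{Discussion on Implementation Issues}

The protocol establishes what is achievable and is not tuned for deployment. We report no simulations. The powers of $M$ are large, and we prove no matching lower bound on $K$ or on the additive terms. Rounds are counted, but the arithmetic for Haar matrices and lattice decoding is not. The control channel carries $O(K)$ scalars per cell and round, which is negligible only when $D\gg K$. Assumption~\ref{as:ch} excludes static cross links and cross links with a nonzero mean.

\section{Conclusions}\label{sec:conc}

Under symmetric independent fading, and with polynomially many devices per cell, $M$ smooth convex learning tasks can share one channel while each runs asymptotically at the speed of an isolated noiseless task. Thus the trade-off found by managing downlink and uplink errors separately is not a limit on the leading term of the training time. It remains open how many devices are necessary, and what is possible over static channels.

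\appendices

\section{Proofs of Lemmas~\ref{lem:oracle} and~\ref{lem:exact}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
The Chernoff bound gives $\Pr(\chi^2<D/2)\le e^{-(\ln2-1/2)D}\le e^{-D/8}$.

By Markov's inequality and independence, a block is good with probability at least $1/4$. Since $n_k\le n$, it follows that $\Pr(n_k\ge n/8)\ge1/7$, so $\pi_k\ge1/14$. The $\omega_k$ are therefore independent, have mean one, and are at most $14$.

\emph{Law of the model errors.} The input \eqref{eq:tx} has norm $\chi$ and an independent uniform direction, whatever the past. It is therefore $\mathcal{CN}(0,I)$ and independent of the past. Whether a round is shared is decided by the past. Hence, over the $n$ rounds, the interfering inputs, the cell's own matrices $Q$, the gains, and the noise are mutually independent with their nominal laws.

Condition on the gains of this cell's devices and on its matrices $Q$. Put $\gamma_{l,k}=h_{l,k}^{\rm dl}/h_k^{\rm dl}$. The errors in the vectors $\Re(Q^{\sf H}Y_k/h_k^{\rm dl})$ are jointly Gaussian and centered. In a good block, the error of device $k$ has covariance
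\[
\tfrac12\Bigl(\sum_l|\gamma_{l,k}|^2+\sigma^2/|h_k^{\rm dl}|^2\Bigr)I\preceq\Gamma I .
\]
After scaling, its variance per coordinate is at most $2n\Gamma r^2/(Dn_k)\le16\Gamma r^2/D$, as claimed. So every active device has $\xi_k\sim\mathcal N(0,\rho^2I/D)$. Two active devices $k\ne j$ have cross-covariance $c\,\rho^2I/D$, where
\[
c=\frac{n}{\theta n_kn_j}\sum_{\text{blocks good for both}}\ \sum_{l\ne m}\Re(\gamma_{l,k}\bar\gamma_{l,j}),\qquad|c|\le1 .
\]
Set $c=0$ if either device is inactive.

Given the direct gains and the moduli of the cross gains, the weights and the good blocks are fixed. The summands of $c$ are then independent and symmetric, and each has square at most $|h_{l,k}^{\rm dl}|^2|h_{l,j}^{\rm dl}|^2$. Using $n_k,n_j\ge n/8$, we get
\begin{equation}\label{eq:c}
\E[\omega_k\omega_jc]=0,\qquad\E[\omega_k\omega_jc^2]\le\frac{C(M-1)\beta^2}{n\theta^2}\le\frac{C\beta\Gamma}{\theta^2}.
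\end{equation}

\emph{Averaging over devices.} Let $\psi_k(\xi)=\nabla f_k(x+\xi)-\nabla f_k^\rho(x)$ and $\bar u_k=\nabla f_k^\rho(x)-b_k$. Under $\mathcal N(0,\rho^2I/D)$, the function $\psi_k$ has mean zero and second moment at most $\ell^2\rho^2$. Since $u_k=\omega_k(\psi_k(\xi_k)+\bar u_k)$,
\[
\E u_k=\bar u_k,\qquad\E U^2\le14\Bigl(\ell^2\rho^2+\frac1K\sum_k\|\bar u_k\|^2\Bigr).
\]
Let $\kappa_d$ be the $L^2$ inner product of the degree-$d$ Hermite components of $\psi_k$ and $\psi_j$. It does not depend on the gains, and $\sum_d|\kappa_d|\le\ell^2\rho^2$ by Cauchy--Schwarz. For $c$-correlated Gaussian vectors, Mehler's identity \cite[Ch.~11]{odonnell} states that
\[
\E\ip{\psi_k(\xi_k)}{\psi_j(\xi_j)}=\sum_{d\ge1}c^d\kappa_d .
\]
By \eqref{eq:c}, the term $d=1$ vanishes on averaging over the gains, and
\begin{equation}\label{eq:cov}
\bigl|\E\ip{u_k-\bar u_k}{u_j-\bar u_j}\bigr|=\Bigl|\E\Bigl[\omega_k\omega_j\sum_{d\ge2}c^d\kappa_d\Bigr]\Bigr|\le\frac{C\beta\Gamma}{\theta^2}\,\ell^2\rho^2 .
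\end{equation}
Thus $K^{-1}\sum_ku_k$ has variance at most $\E U^2/K+C\beta\Gamma\ell^2\rho^2/\theta^2$.

\emph{Uplink.} Condition on everything except the cross gains and the noise of the last uplink block. These gains are independent and centered, and each other cell emits energy at most $D$. Hence $\hat g-\bar b-K^{-1}\sum_ku_k$ has conditional mean zero and second moment at most
\[
\frac{U^2}{DK}\bigl((M-1)\beta+\sigma^2\bigr)D\le\frac{\Gamma U^2}{K}.
\]
Adding the two variances proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
By a theorem of Rogers \cite{rogers}, $\mathbb R^D$ contains a lattice with covering radius $1$ and packing radius at least $1/3$. Let $B$ be the least nonnegative integer with $\max_k\|a_k\|\le2^B\mu$. The procedure has levels $j=B-1,\dots,0$.

At level $j$, sender $k$ has a residual of norm at most $2^{j+1}\mu$, initially $a_k$. It rounds this residual divided by $2^j\mu$ to a nearest lattice point $\lambda_k$, and subtracts $2^j\mu\lambda_k$. The new residual has norm at most $2^j\mu$, and $\|\lambda_k\|\le3$. Let $\tilde a_k$ be the total subtracted. It remains to deliver the lattice point $\sum_k\lambda_k$ at each level.

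This is done in sweeps. In an uplink sweep, device $k$ sends $\sqrt D\lambda_k/(3h_k^{\rm ul})$ in its first block with $|h_k^{\rm ul}|\ge1$, and the BS adds all the blocks. In a downlink sweep, the BS repeats $\sqrt D\lambda/3$, and each device equalizes its first block with $|h_k^{\rm dl}|\ge1$. The sweep lengths $\nu_i$ are i.i.d.\ maxima of $K$ geometric variables, so $\E\nu_1^2\le C\ln^2(2K)$.

Put $n_0=81(1+\sigma^2)$, and stop at the first $n\ge1$ for which $\nu_1+\dots+\nu_n\le n^2/n_0$. Markov's inequality gives $\Pr(n>i)\le n_0^2\,\E\nu_1^2/i^2$. Hence $\E n\le Cn_0\ln(2K)$, and by Wald's identity a level takes at most $Cn_0\ln^2(2K)$ expected rounds.

Each receiver averages the $n$ sweeps, takes the real part, and multiplies by $3/\sqrt D$. Given the gains, it obtains $\sum_k\lambda_k$ plus isotropic Gaussian noise of variance at most $9\sigma^2/(2Dn_0)\le1/(18D)$ per coordinate. Rounding fails only if this noise has norm at least $1/3$. That requires a chi-square variable with $D$ degrees of freedom to reach $2D$, which has probability at most $(2/e)^{D/2}\le e^{-D/8}$. The genie repairs such a fault by supplying the correct point.
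\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

All expectations refer to the ideal run. Define
\[
g_{k,t}=\nabla f_k^{\rho_t}(x_t),\quad g_t=\nabla f^{\rho_t}(x_t),\quad e_t=\hat g_t-g_t,\quad H_t=\frac1K\sum_k\|g_{k,t}-g_{k,t-1}\|^2,
\]
and
\[
\mathcal V=\sum_{t=1}^N\E\|v_t\|^2,\qquad\mathcal H=\sum_{t=2}^Nt^2\,\E H_t,\qquad\mathcal E=\sum_{t=1}^Nt^2\,\E\|e_t\|^2 .
\]
By Lemma~\ref{lem:oracle}, $e_t$ is centered given the history before iteration $t$. The same lemma and induction show that all these moments are finite.

\subsection{A Potential Inequality}

A convex function $\varphi$ with $\ell$-Lipschitz gradient satisfies
\begin{equation}\label{eq:coco}
\varphi(y)\ge\varphi(x)+\ip{\nabla\varphi(x)}{y-x}+\frac1{2\ell}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2 .
\end{equation}
Put $\phi_t=f^{\rho_t}(x_t)-f(w^\star)$. For $t\ge2$, apply \eqref{eq:coco} to $f_k^{\rho_t}$ with $x=x_t$ and $y=x_{t-1}+\zeta$, where $\zeta\sim\mathcal N(0,(\rho_{t-1}^2-\rho_t^2)I/D)$. Averaging over $\zeta$ and $k$ and using Jensen's inequality gives
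\begin{equation}\label{eq:I1}
\phi_t-\phi_{t-1}\le\ip{g_t}{x_t-x_{t-1}}-\frac{H_t}{2\ell}\le\ip{g_t}{x_t-x_{t-1}}-\frac12\|g_t-g_{t-1}\|^2-\frac{\eta H_t}{4\ell}.
\end{equation}
The last step uses $H_t\ge\|g_t-g_{t-1}\|^2$ and $1-\ell\ge\eta/2$.

Next apply \eqref{eq:coco} to $f$ with $y=w^\star$ and $x=x_t+\xi$, where $\xi\sim\mathcal N(0,\rho_t^2I/D)$. Since $\E_\xi\ip{\nabla f(x_t+\xi)}{\xi}\le\ell\rho_t^2$, we obtain
\begin{equation}\label{eq:I2}
\phi_t\le\ip{g_t}{x_t-w^\star}-\tfrac12\|g_t\|^2+\ell\rho_t^2 .
\end{equation}
Multiply \eqref{eq:I1} by $A_{t-1}$ and \eqref{eq:I2} by $\alpha_t$, add, and use \eqref{eq:alg}. Terms containing $A_0=0$ are omitted. This yields
\begin{align}
A_t\phi_t-A_{t-1}\phi_{t-1}\le{}&\alpha_t\ip{g_t}{p_t-w^\star}-\frac{A_t}2\|g_t\|^2-\frac{A_{t-1}}2\|g_{t-1}\|^2\notag\\
&-A_{t-1}\ip{g_t}{e_{t-1}}-\frac{\eta A_{t-1}H_t}{4\ell}+\frac{\ell\rho^2}{t}.\label{eq:step}
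\end{align}
Because $\E\ip{g_{t-1}}{e_{t-1}}=0$,
\begin{equation}\label{eq:young}
-\E\ip{g_t}{e_{t-1}}=-\E\ip{g_t-g_{t-1}}{e_{t-1}}\le\frac{\eta}{8\ell}\E H_t+\frac2\eta\E\|e_{t-1}\|^2 .
\end{equation}

Let $z_t=q_t+v_t$ and $P_t=\frac12\|z_t-w^\star\|^2+\frac\eta2\|v_t\|^2$. By \eqref{eq:alg},
\[
p_t=z_t+\eta v_t,\qquad z_{t+1}=z_t-\alpha_t\hat g_t,\qquad(1+1/\tau)v_{t+1}=v_t-\alpha_t\hat g_t .
\]
Expanding squares, and using $(1+1/\tau)^2\ge1+2/\tau$ and $(1+\eta)\alpha_t^2\le2A_t$, gives
\begin{equation}\label{eq:regret}
\alpha_t\ip{\hat g_t}{p_t-w^\star}\le P_t-P_{t+1}-\frac\eta\tau\|v_{t+1}\|^2+A_t\|\hat g_t\|^2 .
\end{equation}
In expectation, $\hat g_t$ may be replaced by $g_t$ on the left, and $\E\|\hat g_t\|^2=\E\|g_t\|^2+\E\|e_t\|^2$. Set $\Phi_t=A_t(\phi_t-\frac12\|g_t\|^2)+P_{t+1}$, with $\Phi_0=P_1\le R^2/2$. Combining \eqref{eq:step}--\eqref{eq:regret},
\[
\E[\Phi_t-\Phi_{t-1}]\le-\frac\eta\tau\E\|v_{t+1}\|^2-\frac{\eta A_{t-1}}{8\ell}\E H_t+\frac{\ell\rho^2}t+A_t\E\|e_t\|^2+\frac{2A_{t-1}}\eta\E\|e_{t-1}\|^2 .
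\]
Convexity gives $f\le f^{\rho_N}$, and $\nabla f^{\rho_N}$ is $1$-Lipschitz. Therefore
\[
f(w)-f(w^\star)\le\phi_N-\tfrac12\|g_N\|^2+\tfrac12\|e_N\|^2 .
\]
Sum over $t$, using $A_t\le t^2$ and $A_{t-1}\ge t^2/8$ for $t\ge2$:
\begin{equation}\label{eq:master}
A_N\E[f(w)-f(w^\star)]+\frac\eta\tau\mathcal V+\frac{\eta}{64\ell}\mathcal H\le\frac{R^2}2+\ell\rho^2\ln(eN)+\frac3\eta\mathcal E .
\end{equation}

\subsection{The Optimization Error}

Let $s\le t<s^+$, so that $t\le2s$ and $t-s\le\tau$. By \eqref{eq:prec} and $\|\nabla f_k-\nabla f_k^{\rho_s}\|\le\ell\rho_s$, we have $\|b_k-g_{k,s}\|\le3\ell\rho_s$. Hence
\[
\frac{t^2}K\sum_k\|g_{k,t}-b_k\|^2\le72\ell^2\rho^2+8\tau\sum_{i=s+1}^ti^2H_i .
\]
Each $i$ occurs for at most $\tau$ values of $t$. Lemma~\ref{lem:oracle} thus gives
\begin{equation}\label{eq:E}
\mathcal E\le C\ell^2\rho^2N\Bigl(\frac{\beta\Gamma}{\theta^2}+\frac\Gamma K\Bigr)+\frac{C\Gamma\tau^2}{K}\mathcal H .
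\end{equation}
Here $\rho^2N=2304\,\theta\tau^3R^2/\eta^2$ and $\ell=1/\Lambda$. Take $C_1$ large. The first term in the parentheses of \eqref{eq:Lambda} then ensures $\ell\rho^2\ln(eN)\le\eta R^2/4$. The second and third ensure that the first part of \eqref{eq:E} contributes at most $\eta R^2/4$ to \eqref{eq:master}. The fourth ensures that the second part contributes at most $\eta\mathcal H/(128\ell)$. We conclude that
\begin{equation}\label{eq:budget}
A_N\E[f(w)-f(w^\star)]\le\frac{(1+\eta)R^2}2,\qquad\mathcal V\le\frac{\tau R^2}\eta,\qquad\mathcal H\le\frac{128\ell R^2}\eta .
\end{equation}
Since $A_N\ge N^2/(2+2\eta)$ and $F_m=\Lambda Lf$, the first inequality is \eqref{eq:main} for the ideal run.

\subsection{The Number of Shared Rounds}

Let $s\le t\le\min\{s^+,N\}$. Put $S=\sum_{j=s}^t\|v_j\|$ and $V_s^2=\sum_{j=s}^{\min\{s^+,N\}}\|v_j\|^2$. By \eqref{eq:alg},
\[
A_t(x_t-\tilde x_{t|s})=A_s(x_s-\tilde x_s)+\sum_{i=s+1}^t\bigl[\alpha_i(p_i-\tilde q_s)-A_{i-1}\hat g_{i-1}\bigr],
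\]
where
\[
p_i-\tilde q_s=q_s-\tilde q_s+\frac1\tau\sum_{j=s+1}^iv_j+(1+\eta)v_i,\qquad A_{i-1}\hat g_{i-1}=\frac i2\Bigl(v_{i-1}-\frac{\tau+1}\tau v_i\Bigr).
\]
By \eqref{eq:prec} and $i/2\le\alpha_i\le\alpha_t$, the sum over $i$ has norm at most $\alpha_t(\eta r/8+6S)$. Also $\alpha_t/A_t\le2/t$ and $t\le2s$. Thus $t\|x_t-\tilde x_{t|s}\|\le\eta r/2+12S$. Since $S^2\le2\tau V_s^2$,
\begin{equation}\label{eq:dev}
\frac{\|x_t-\tilde x_{t|s}\|^2}{r_t^2}\le\frac{\eta^2}2+\frac{576\,\tau V_s^2}{r^2}.
\end{equation}
Iteration $t$ uses at most one plus the left side of \eqref{eq:dev} shared rounds. Each checkpoint serves at most $\tau$ iterations, and $\sum_s\E V_s^2\le2\mathcal V$. By \eqref{eq:par} and \eqref{eq:budget}, the expected number of shared rounds used by the cell is at most
\begin{equation}\label{eq:shared}
N+\frac{\eta^2N}2+\frac{1152\,\tau^2\mathcal V}{r^2}\le(1+\eta)N .
\end{equation}

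\subsection{The Number of Exclusive Rounds}

The number $J$ of checkpoints satisfies $N/\tau\le J\le N/\tau+\log_2\tau+1$. Let $W_s$ be the sum of the ratios $\max_k\|a_k\|^2/\mu^2$ over the transfers at checkpoint $s$. At the first checkpoint, $W_1\le G^2/(L\rho)^2\le G^2N/(LR)^2$.

At checkpoint $s^+$, the increment of $x$ is bounded by \eqref{eq:dev}. The other increments satisfy
\[
\|q_{s^+}-\tilde q_s\|\le\frac{\eta r/8+\sqrt{2\tau}\,V_s}{\tau},\qquad
\|\nabla f_k(\tilde x_{s^+})-b_k\|\le8\ell\rho_{s^+}+\|g_{k,s^+}-g_{k,s}\| .
\]
Bounding a maximum over $k$ by a sum gives
\[
W_{s^+}\le C\Biggl(1+\frac{\tau V_s^2}{r^2}+\frac{K\tau}{\ell^2\rho^2}\sum_{i=s+1}^{s^+}i^2H_i\Biggr).
\]
Since $\beta\le\Gamma\le\theta$, equation \eqref{eq:Lambda} implies $1/\ell\le C\theta\tau^3$. By \eqref{eq:budget},
\[
\sum_{s>1}\E W_s\le C\Bigl(J+\frac N\tau+\frac{KN}{\ell\theta\tau^2}\Bigr)\le CK\tau^2J .
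\]
By Lemma~\ref{lem:exact} and concavity of the logarithm, all $M$ cells together use an expected number of exclusive rounds at most
\begin{equation}\label{eq:excl}
CM(1+\sigma^2)\ln^2(2K)\Bigl[J\ln(2K\tau)+\ln\Bigl(2+\frac{GN}{LR}\Bigr)\Bigr]\le\eta N+C\tau\ln\Bigl(2\tau+\frac{GN}{LR}\Bigr).
\end{equation}
The inequality follows from \eqref{eq:tau} for large $C_0$, since the constant on its left does not depend on $C_0$.

Every round up to $T_m$ is either exclusive or a shared round used by cell $m$. So \eqref{eq:shared} and \eqref{eq:excl} give $\E T_m\le T(N)$. They also show that the expected number of opportunities for a fault is at most $(M+K)T(N)$. Each has conditional probability at most $e^{-D/8}$, which gives the bound on $\Pr(\Omega^c)$. The real and ideal runs agree on $\Omega$, and both the time and the excess loss are nonnegative. This proves the theorem. \hfill$\square$

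\section{Proofs of Corollary~\ref{cor:quad} and Theorem~\ref{thm:nc}}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:quad}]
The gradients are affine, so $\kappa_d=0$ for $d\ge2$ in \eqref{eq:cov}. This removes the term $\beta\Gamma/\theta^2$ from Lemma~\ref{lem:oracle} and \eqref{eq:E}. Moreover $\nabla f_k^{\rho_t}=\nabla f_k$. With $\phi_t=f(x_t)-f(w^\star)$, inequality \eqref{eq:coco} gives \eqref{eq:I1}, and gives \eqref{eq:I2} without $\ell\rho_t^2$. This removes $\ell\rho^2\ln(eN)$ from \eqref{eq:master}. Only the last two terms in the parentheses of \eqref{eq:Lambda} are then needed. For $\theta=16\Gamma$ and $K\ge C\Gamma^2\tau^3$, their sum is at most $1/C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Take $f_k=F_{m,k}/L$, so that $\ell=1$ and $f(w^0)-\inf f\le R^2$. Use the update $x_{t+1}=x_t-\hat g_t$ from $x_1=w^0$, with constant radii
\[
r^2=\frac{20\tau^2R^2}{\eta N},\qquad\rho^2=\theta r^2,
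\]
where $\theta$ is a large constant times $(1+\beta)\Gamma\tau^2$. Place checkpoints at $s=1,1+\tau,\dots$, with $\|\tilde x_s-x_s\|\le\eta r/2$ and $\|b_k-\nabla f_k(\tilde x_s)\|\le\rho$. The prediction is $\tilde x_s$. Neither lemma requires convexity.

In the ideal run, let $g_t=\nabla f^\rho(x_t)$, $\mathcal G=\sum_t\E\|g_t\|^2$, and $\mathcal E=\sum_t\E\|\hat g_t-g_t\|^2$. Then $\sum_t\E\|\hat g_t\|^2=\mathcal G+\mathcal E$. Smoothness gives
\[
f^\rho(x_{t+1})\le f^\rho(x_t)-\tfrac12\|g_t\|^2+\tfrac12\|\hat g_t-g_t\|^2 .
\]
Since $\inf f\le f^\rho\le f+\rho^2/2$, it follows that $\mathcal G\le2R^2+\rho^2+\mathcal E$.

If $s$ is the latest checkpoint at iteration $t$, then
\[
\|\nabla f_k^\rho(x_t)-b_k\|\le3\rho+\|x_t-x_s\|,\qquad\sum_t\E\|x_t-x_s\|^2\le\tau^2(\mathcal G+\mathcal E).
\]
Lemma~\ref{lem:oracle}, the choice of $\theta$, and the condition on $K$ give
\[
\mathcal E\le CN\rho^2\Bigl(\frac{\beta\Gamma}{\theta^2}+\frac\Gamma K\Bigr)+\frac{C\Gamma\tau^2}K(\mathcal G+\mathcal E)\le\frac{\eta R^2}4+\frac\eta8(\mathcal G+\mathcal E).
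\]
The condition on $N$ gives $\rho^2\le\eta R^2$. Hence $\mathcal E\le\eta R^2$, $\mathcal G\le2(1+\eta)R^2$, and $\mathcal G+\mathcal E\le5R^2$.

The expected number of shared rounds is at most
\[
N+\sum_t\frac{\E\|x_t-\tilde x_s\|^2}{r^2}\le N+\frac{\eta^2N}2+\frac{10\tau^2R^2}{r^2}\le(1+\eta)N .
\]
There are $J=\lceil N/\tau\rceil$ checkpoints, and $W_1$ is bounded as before. For the others, $W_{s+\tau}\le C(1+\|x_{s+\tau}-x_s\|^2/r^2)$, so $\sum_{s>1}\E W_s\le CJ$. Thus \eqref{eq:excl} and the fault bound hold again.

Finally, Taylor's theorem and $\E\xi=0$ give $\|\nabla F_m-\nabla F_m^\rho\|\le L_2\rho^2/2$. By Minkowski's inequality, the quantity in the theorem is at most $L\sqrt{\mathcal G/N}+L_2\rho^2/2$, which is the claimed bound.
\end{proof}

\end{document}
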